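# Fully Distributed Event-Triggered Optimization of Drifting Costs: Matching Message Bounds, up to an Additive Logarithm, under a Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies continuous-time optimization over a connected undirected network whose local costs may be nonconvex, have only locally Lipschitz gradients, and drift in time. We give an adaptive event-triggered algorithm that needs no constant of the costs or of the graph. It uses a local indicator of drift and a common clock that keeps pace with the drift up to an unknown factor. If the global cost is uniformly coercive and convex, the disagreement and the optimality gap vanish without Zeno behavior. If convexity is replaced by a Polyak–Łojasiewicz inequality on bounded sets, the tracking error is $O(\varepsilon(t))$ for a prescribed accuracy $\varepsilon(t)\downarrow0$. Each agent then sends $O\big(1+\ln(1/\varepsilon(t))+\int_0^t w/\varepsilon\big)$ messages by time $t$, where $w$ is the largest drift indicator and the constants depend on the instance. In the worst case, the integral term is necessary for every deterministic causal algorithm.

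**Index Terms**—Distributed optimization, event-triggered control, adaptive control, time-varying costs, communication complexity.

## I. INTRODUCTION

In the distributed optimization problem (DOP), networked agents minimize a sum of private costs by talking to their neighbors. Event-triggered algorithms save communication by transmitting only when a local error crosses a threshold. The early continuous-time designs [1], [2] assume convex local costs and are tuned with global information.

Wu, Li, Ding, and Li [3] proposed adaptive edge gains to remove both restrictions. Their Theorem 1 asserts convergence whenever the local gradients are locally Lipschitz and the global cost is strictly convex. It gives neither a rate nor a count of events, and time-varying costs are left as future work. Example 1 below shows that their algorithm can in fact fail under these hypotheses.

Other works cover parts of this setting. For time-invariant smooth nonconvex costs, the event-triggered algorithm in [4] reaches stationarity, and it converges exponentially under the Polyak–Łojasiewicz (PL) condition. Triggered gradient tracking is developed in [5]. The adaptive design in [6] allows unbalanced digraphs, but uses continuous communication and globally Lipschitz gradients. The adaptive methods in [7] treat locally smooth convex costs. The algorithm in [8] already converges for time-invariant problems with no growth condition. It uses diminishing steps, communicates at every iteration, and comes with no rate.

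For time-varying costs, exact tracking is obtained in [9], [10] with continuous interaction. The design in [10] permits nonconvex local costs, but needs Hessians and a known strong convexity constant. An event-triggered design is given in [11], and event-triggered tracking of an average up to a residual error in [12]. We are not aware of a result in this literature that ties the number of messages to the actual variation of the costs and matches it with a lower bound.

This paper supplies such a result for connected undirected graphs, uniformly coercive global costs, and nonconvex local costs with locally Lipschitz gradients of arbitrary growth. The agents share a clock and observe their own drift, as specified in Section II.

1. Theorem 1 establishes, for a new algorithm, the convergence asserted in [3]. It extends it to drifting costs with a convex or gradient-dominated sum.
2. Under a PL condition, Theorem 2 gives a prescribed tracking accuracy with a number of messages controlled by the variation of the costs.
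3. Theorem 3 shows that this number has the optimal worst-case order among deterministic causal algorithms, up to an additive logarithm.

Several ingredients are borrowed: gradient tracking [5], [13], dead zones in consensus [14], restarts with expanding radii spread by max-consensus [8], and parameter switching after a failed test [15]. Counting messages by variation is familiar for a single sensor [16] and for counters reporting to a coordinator [17]. In an optimization loop, however, sampling errors feed back and can generate further events. The new step is a dissipation inequality that charges all motion of the network to the drift and the shrinking tolerance, together with local rules that find adequate parameters.

Section II states the problem, Section III contains the algorithm and the proofs, Section IV gives two examples, and Section V concludes.

## II. PROBLEM FORMULATION

There are $N\ge2$ agents. Agent $i$ has a cost $f_i(s,t)$, where $s\in\mathbf R^n$ and $t\ge0$. The agents seek to track the solutions of

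$$\min_{s\in\mathbf R^n} f(s,t),\qquad f=\sum_{i=1}^N f_i. \tag{1}$$

Let $f^*(t)$ be the optimal value, $\mathcal X(t)$ the set of minimizers, and $\Delta(s,t)=(f(s,t)-f^*(t))/N$. Gradients are taken in $s$, and norms are Euclidean.

**Assumption 1:** Each $f_i(\cdot,t)$ is differentiable and $\sup_t\|\nabla f_i(0,t)\|<\infty$. Agent $i$ observes in real time a locally integrable *drift indicator* $w_i\ge0$. For every $\rho$ there is an unknown $L_\rho>0$ such that, for $\|s\|,\|s'\|\le\rho$ and all $t,t'$,

$$\|\nabla f_i(s,t)-\nabla f_i(s',t')\|\le L_\rho\Big(\|s-s'\|+\Big|\int_{t'}^t w_i\Big|\Big). \tag{2}$$

For time-invariant costs take $w_i=0$, which gives the smoothness assumption of [3]. If $f_i$ depends smoothly on a bounded local data stream, $w_i$ can be the speed of that stream. If the drift is only known to be bounded, take $w_i=1$. We write $w=\max_iw_i$.

**Assumption 2:** The communication graph is undirected and connected, with weights $a_{ij}=a_{ji}>0$ on edges and $a_{ij}=0$ otherwise.

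**Assumption 3:** Each $\mathcal X(t)$ is nonempty, and $\inf_t\Delta(s,t)\to\infty$ as $\|s\|\to\infty$.

Thus all minimizers lie in one ball. Moreover, $\nabla f_i$ and $\Delta$ are bounded on bounded sets, uniformly in $t$. Each convergence result uses one of the following further conditions.

- **(S)** The costs are time-invariant and $w=0$.
- **(D)** For all $\rho,a>0$, $\|\nabla f(s,t)\|$ is bounded away from zero on $\{(s,t):\|s\|\le\rho,\ \Delta(s,t)\ge a\}$.
- **(PL)** For every $\rho$ there is $\mu_\rho>0$ with $\|\nabla f(s,t)\|^2\ge\mu_\rho\Delta(s,t)$ for $\|s\|\le\rho$ and all $t$.

Condition (PL) implies (D). So does convexity of every $f(\cdot,t)$, since then $N\Delta\le\|\nabla f\|\operatorname{dist}(s,\mathcal X(t))$. A strictly convex function with a minimizer is coercive, so every solvable instance of [3] satisfies Assumptions 1–3, (S), and (D).

The designer chooses a $C^1$ nonincreasing *accuracy* $\varepsilon:[0,\infty)\to(0,1]$ with limit zero, and a continuous *pace* $\lambda\ge0$. We require that, for some unknown $K$,

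$$w+|\dot\varepsilon|\le K\lambda\varepsilon. \tag{3}$$

If $w$ and $\dot\varepsilon$ are bounded, $\lambda=1/\varepsilon$ always qualifies. The variation in units of the accuracy is

$$\Omega_i(t)=\int_0^t\frac{w_i}{\varepsilon},\qquad \Omega=\max_i\Omega_i,\qquad\text{and we put}\quad \Gamma=1+\ln\frac1\varepsilon+\Omega .$$

For $r>0$ define the dead zone $D_r(z)=\max\{0,1-r/\|z\|\}\,z$, with $D_r(0)=0$. For a stacked vector $p\in\mathbf R^{Nn}$, let $\Pi p$ be obtained by subtracting the mean block from every block.

**Lemma 1:** Let Assumption 2 hold, $\delta>0$, and $\|\tilde p_i-p_i\|\le\delta$ for all $i$. Put $u_i=\sum_ja_{ij}D_{4\delta}(\tilde p_i-\tilde p_j)$, and let $A$ be the maximum of $\|D_{4\delta}(\tilde p_i-\tilde p_j)\|$ over the edges. Then $\sum_iu_i=0$ and

$$\|u\|\le C_0A,\quad (\Pi p)^Tu\ge c_0A\|\Pi p\|,\quad \|\Pi p\|\le C_0(A+\delta),\quad A(A+\delta)\le2A\|\Pi p\|,$$

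where $c_0,C_0>0$ depend only on the graph.

*Proof:* The zero sum and the first bound are immediate. For an edge write $z=p_i-p_j$ and $\tilde z=\tilde p_i-\tilde p_j$, so that $\|z-\tilde z\|\le2\delta$. Every edge has $\|z\|\le A+6\delta$. Connectivity gives $\|\Pi p\|\le N^{3/2}(A+6\delta)$, which is the third bound.

With $h=\|D_{4\delta}(\tilde z)\|$, every edge satisfies $z^TD_{4\delta}(\tilde z)\ge h(h+2\delta)$. Summing over the edges, with $a_{\min}$ the least edge weight,

$$(\Pi p)^Tu\ge a_{\min}A(A+2\delta)\ge \frac{a_{\min}}{3N^{3/2}}A\|\Pi p\|.$$

On a maximizing edge, $A(A+2\delta)\le A\|z\|\le\sqrt2A\|\Pi p\|$, which gives the last bound. ∎

## III. MAIN RESULTS

Agent $i$ has states $x_i,v_i\in\mathbf R^n$, an integer *level* $\ell_i$, and a *radius* $R_i$. Set

$$y_i=\nabla f_i(x_i,t)+v_i,\qquad \delta_i=\varepsilon/\ell_i,\qquad \kappa_i=1+\ell_i^2\lambda .$$

Let $(\tilde x_i,\tilde y_i)$ be the last broadcast value of $(x_i,y_i)$. From an arbitrary $x_i(0)=x_i^0$ and $v_i(0)=0$, the states follow

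$$\begin{aligned}\dot x_i&=-\kappa_i\sum_ja_{ij}D_{4\delta_i}(\tilde x_i-\tilde x_j)-\frac{\kappa_i}{\ell_i}D_\varepsilon(\tilde y_i),\\ \dot v_i&=-\kappa_i\sum_ja_{ij}D_{4\delta_i}(\tilde y_i-\tilde y_j).\end{aligned} \tag{4}$$

There is one exception. When $\|x_i-x_i^0\|$ reaches $R_i$, the agent becomes *halted* and keeps $\dot x_i=0$ until its next restart.

The agent broadcasts at time zero, whenever $\ell_i$ changes, and whenever the triggering function

$$T_i=\|\tilde x_i-x_i\|+\|\tilde y_i-y_i\|-\delta_i \tag{5}$$

reaches zero. Coinciding causes produce one broadcast. As in [3], neighbors receive it without delay. Let $B_i(t)$ count the broadcasts of agent $i$ in $[0,t]$.

Adaptation uses three integer counters $r_i,b_i,m_i$. Initially $r_i=R_i=\ell_i=1$ and $b_i=m_i=0$. Each agent monitors the test

$$\max\Big\{\|\tilde y_i\|,\ \max_{j:\,a_{ij}>0}\|\tilde x_i-\tilde x_j\|\Big\}\le\ell_i\varepsilon,\qquad B_i\le\ell_i^3\Big(1+m_i+\ln\frac1\varepsilon\Big). \tag{6}$$

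Define the clock $\theta(t)=\int_0^t(1+\lambda)$. A *tick* is a time at which $\theta$ is a positive integer, and the $k$-th *checkpoint* is the tick with $\theta=k^2$. At a checkpoint the agent performs steps 1–3 below. At any other tick it performs only step 3.

1. If $r_i>R_i$, it *restarts*: it sets $x_i=x_i^0$, $v_i=0$, $R_i=r_i$, and ceases to be halted. In any case it sets $\ell_i=r_i+b_i$.
2. It adds one to $r_i$ if it is halted, or if its pair $(r_i,b_i)$ differed from a neighbor's just before the tick. It adds one to $b_i$ if either inequality in (6) has failed since the previous checkpoint (or since time zero).
3. It replaces each counter by the maximum of its own value and its neighbors' values from just before the tick. It raises $m_i$ to $\lfloor\Omega_i\rfloor$ if that is larger. If any counter has changed during this tick, it *announces* its counters to its neighbors.

Counters therefore travel one hop per tick, and a tick at which no counter changes costs no announcement. Let $M_i(t)$ count all broadcasts and announcements of agent $i$ in $[0,t]$.

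The largest $r_i$ and the largest $b_i$ grow by at most one per checkpoint. Since $\kappa_i\ge\dot\theta$,

$$\ell_i\le1+2\sqrt\theta,\qquad \int_0^\infty\frac{\kappa_i}{\ell_i}\,dt=\infty. \tag{7}$$

Below, $c$ and $C$ are positive constants, independent of time, whose values may change between occurrences. Differential inequalities hold almost everywhere.

**Lemma 2:** Under Assumption 1, the algorithm is defined for all $t\ge0$ and has finitely many events in every bounded interval.

*Proof:* Between events, the right side of (4) is a continuous function of time alone. Fix $T<\infty$ and consider the part of $[0,T]$ on which the solution exists. It contains finitely many ticks, hence finitely many restarts and halts. The quantities $\kappa_i$, $1/\delta_i$, $x_i$, and $\nabla f_i(x_i,t)$ are bounded there.

Since $\|\tilde y_i-y_i\|\le1$, we have $\|\dot v\|\le C(1+\|v\|)$. Gronwall's inequality bounds $v$, and hence $\dot x$ and $\dot v$. By (2), $x_i$ and $y_i$ have a uniform modulus of continuity between restarts. The time from a broadcast to the next zero of (5) is thus bounded below, and events cannot accumulate. ∎

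Call a time interval *regular* if on it no agent is halted, no restart occurs after its left endpoint, $\sum_iv_i=0$, and all levels equal a common $\ell(t)$. By Lemma 1, $\sum_iv_i$ is conserved by (4) while the levels agree. On a regular interval write $\gamma=1/\ell$, $\delta=\gamma\varepsilon$, and $\kappa=1+\ell^2\lambda$. Condition (3) gives

$$w+|\dot\varepsilon|\le K\kappa\gamma^2\varepsilon. \tag{8}$$

Let $\bar x$ be the mean of the $x_i$. The errors are measured by

$$X=\|\Pi x\|,\quad Y=\|\Pi y\|,\quad G=\tfrac1N\nabla f(\bar x,t),\quad \varphi=\Delta(\bar x,t),\quad d=\operatorname{dist}(\bar x,\mathcal X(t)).$$

The dead-zone outputs are measured by $H=\max_i\|D_\varepsilon(\tilde y_i)\|$ and by $U$ and $W$, the values of $A$ in Lemma 1 for $p=x$ and $p=y$. For a weight $\beta$, put

$$Q=U+W,\quad J=H+Q,\quad Z=X+\beta Y,\quad S=H+\varepsilon+Z,\quad E=\varphi+Z^2 .$$

The function $E$ is our Lyapunov function.

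**Lemma 3:** Let Assumptions 1–3 hold, and let the ball $\|s\|\le\rho$ contain every $\mathcal X(t)$. There are $\beta\in(0,1]$ and $c,C,\ell_\rho>0$, depending only on $\rho$, the costs, and the graph, with the following properties. On every regular interval with all $\|x_i\|\le\rho$,

$$\|y_i-G\|\le CZ,\quad \|G\|+J\le CS,\quad S\le C(J+\varepsilon),\quad \|G\|^2\le C\varphi, \tag{9}$$

$$\|\dot x\|+\|\dot y\|\le C(\kappa J+w),\qquad \dot Z\le-c\kappa Q+C(\kappa\gamma H+w). \tag{10}$$

If also $\ell\ge\ell_\rho$, then

$$\dot E\le-c\kappa\gamma JS+Cw(d+Z). \tag{11}$$

*Proof:* Write $L=L_\rho$ and $F=f/N$. Lemma 1 gives $\|\dot x\|\le C_0\kappa U+\sqrt N\kappa\gamma H$ and $\|\dot v\|\le C_0\kappa W$. By (2), the stacked gradient is absolutely continuous with speed at most $L(\|\dot x\|+\sqrt Nw)$. This proves the first part of (10). Lemma 1 also gives

$$\dot X\le-c_0\kappa U+\sqrt N\kappa\gamma H,\qquad \dot Y\le-c_0\kappa W+L(\|\dot x\|+\sqrt Nw).$$

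These remain valid where $X$ or $Y$ vanishes: at almost every time with $X=0$ we have $\dot X=0$ and $U=0$, and likewise for $Y$. Choosing $\beta=\min\{1,c_0/(2LC_0)\}$ gives the second part of (10).

Because $\sum_iv_i=0$, the mean of the $y_i$ is within $LX$ of $G$. Hence $\|y_i-G\|\le Y+LX\le CZ$. The last two bounds of Lemma 1 yield

$$Z\le C(Q+\delta),\qquad Q(Q+\delta)\le CQZ. \tag{12}$$

Together with $\|\tilde y_i\|\le H+\varepsilon$, these prove the second and third bounds in (9). For the fourth, take $L'\ge L_{\rho+1}$ that also bounds $\|\nabla F\|$ on the ball. A gradient step gives $0\le\Delta(\bar x-G/L',t)\le\varphi-\|G\|^2/(2L')$.

We turn to $\varphi$. For $\|s\|\le\rho$, $s^*\in\mathcal X(t)$, and any $t'$,

$$\Delta(s,t)-\Delta(s,t')\le[F(s,t)-F(s^*,t)]-[F(s,t')-F(s^*,t')]\le L\|s-s^*\|\Big|\int_{t'}^tw\Big|.$$

Thus $\varphi$ is locally absolutely continuous. Taking backward difference quotients, with $s^*$ nearest to $\bar x(t)$, gives $\dot\varphi\le G^T\dot{\bar x}+Lwd$.

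Now $\dot{\bar x}=-(\kappa\gamma/N)\sum_iD_\varepsilon(\tilde y_i)$. With $h_i=\|D_\varepsilon(\tilde y_i)\|$, the bound $\|\tilde y_i-G\|\le\delta+CZ$ implies

$$G^TD_\varepsilon(\tilde y_i)\ge h_i(h_i+\varepsilon-\delta-CZ).$$

For $\ell\ge2$ we have $\delta\le\varepsilon/2$. Combining these facts with (10),

$$\dot E\le-\frac{\kappa\gamma}{2N}H(H+\varepsilon)-c_1\kappa QZ+C_1\kappa\gamma HZ+Cw(d+Z)$$

for some $c_1,C_1>0$. By (12) and Young's inequality,

$$C_1HZ\le CH(Q+\gamma\varepsilon)\le\frac{H^2}{4N}+CQZ+C\gamma H\varepsilon .$$

For small $\gamma$ the cross term is therefore absorbed, leaving

$$\dot E\le-c\kappa[\gamma H(H+\varepsilon)+QZ]+Cw(d+Z).$$

Finally, (12) gives $QZ\ge c\gamma Q(Q+\varepsilon)$, and (9) gives $H(H+\varepsilon)+Q(Q+\varepsilon)\ge J(J+\varepsilon)/2\ge cJS$. This proves (11). ∎

The first theorem establishes convergence.

**Theorem 1:** Let Assumptions 1–3 and (3) hold, together with (S) or (D). For every initial state there are finitely many restarts, $x$ and $v$ are bounded, and for all $i,j$,

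$$x_i-x_j\to0,\qquad \nabla f(x_i(t),t)\to0,\qquad v_i+\nabla f_i(x_i(t),t)\to0 .$$

Under (D), also $f(x_i(t),t)-f^*(t)\to0$.

*Proof:* *Step 1: decrease of $E$.* Consider the setting of (11). Under (S), $\dot E\le0$. Under (D), we claim that for each $a>0$ there are $\eta,T>0$, independent of the interval, such that

$$E\ge a,\quad t\ge T\quad\Longrightarrow\quad\dot E\le-\eta\kappa\gamma. \tag{13}$$

If $E\ge a$, then $Z^2\ge a/2$ or $\varphi\ge a/2$. By (D) and (9), $S\ge s_a$ for some $s_a\in(0,1]$. Once $\varepsilon$ is small, (9) gives $J\ge cS$. Also $d+Z\le2\rho+S\le CS^2/s_a^2$. Then (8) and (11) give $\dot E\le\kappa\gamma S^2(-c+C\varepsilon/s_a^2)$, which proves (13).

*Step 2: the counters $r_i$ are bounded.* There are $2k$ ticks strictly between checkpoints $k$ and $k+1$. Once $2k\ge N-1$, all agents reach the next checkpoint with the same pair $(r_i,b_i)$. Hence, from some time on, levels and radii agree, restarts are simultaneous, and only a halt can increase $\max_ir_i$.

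Let $g^0(t)$ stack the vectors $\nabla f_i(x_i^0,t)$, and define the finite number

$$E_0=1+\sup_t\big[\Delta(\bar x(0),t)+(\|\Pi x^0\|+\|\Pi g^0(t)\|)^2\big].$$

By Assumption 3, there is $\rho$ such that $\varphi+X^2\le E_0+1$ implies all $\|x_i\|\le\rho$. Enlarge it to contain the minimizers, and take $\beta$ from Lemma 3. Since $\beta\le1$, we have $E\le E_0$ after any simultaneous restart.

Suppose the $r_i$ are unbounded. Then there are arbitrarily late simultaneous restarts with radius $R>\max\{2\rho,\ell_\rho\}$, and $\ell\ge R$ afterwards. From such a restart until the first halt, the interval is regular. If the restart is late enough, Step 1 gives $\dot E\le0$ whenever $E_0\le E\le E_0+1$. By continuity, $E\le E_0$ throughout. Therefore $\|x_i-x_i^0\|\le2\rho<R$, and no halt ever occurs. The $r_i$ never increase again, a contradiction.

*Step 3: a final regular interval.* Let $r_\infty$ be the largest value taken by any $r_i$. An agent that holds $r_\infty$ just before a checkpoint has the same pair as all its neighbors, since otherwise it would increase its counter. By connectivity, all agents then hold that pair.

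If $r_\infty>1$, let $t_*$ be the first checkpoint at which this happens. All agents restart there. If $r_\infty=1$, let $t_*=0$. In both cases $v(t_*)=0$, the levels agree from $t_*$ on, and there is no later restart. A later halt would increase a counter beyond $r_\infty$. So $[t_*,\infty)$ is regular and $x$ is bounded. From now on we apply Lemma 3 with a ball containing this trajectory.

*Step 4: $G\to0$ and $Z\to0$.* There are two cases.

i) The level is bounded. Then the $b_i$ are eventually constant, so (6) holds for all large $t$. Its first inequality and (5) give $\|y_i\|,X,Y,H\le C\varepsilon$. Hence

$$S\le C\varepsilon\quad\text{for all large }t, \tag{14}$$

and the claim follows from (9).

ii) The level tends to infinity, so (11) eventually applies. Under (D), (7) and (13) show that $E$ eventually stays below any $a>0$. Thus $E\to0$, and the claim follows from (9).

Under (S), put $P=\|G\|+Z\le CS$. Since $\|\dot G\|\le L\kappa\gamma H$, (10) gives $\dot P\le C\kappa\gamma J$. By (11),

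$$\frac{d}{dt}P^2\le C\kappa\gamma JS\le-C_2\dot E$$

for some $C_2>0$. Both $E$ and $P^2+C_2E$ are eventually nonincreasing, so $P$ converges. If its limit were positive, (9) would eventually bound $JS$ away from zero. Then (7) and (11) would make $E$ negative. Hence $P\to0$.

In either case, (2) and (9) give $x_i-x_j\to0$, $\nabla f(x_i,t)\to0$, and $y_i\to0$. The last limit also bounds $v$. Under (D), the vanishing gradient forces $\Delta(x_i,t)\to0$. ∎

The next theorem gives the accuracy and the communication cost.

**Theorem 2:** Let Assumptions 1–3, (3), and (PL) hold. For every initial state the levels are eventually constant. There are $c,C>0$, depending on the instance and on $\varepsilon,\lambda$, such that for all $i,j$ and $t\ge0$,

$$\|x_i(t)-x_j(t)\|+\operatorname{dist}(x_i(t),\mathcal X(t))\le C\varepsilon(t), \tag{15}$$

$$M_i(t)\le C\Big(1+\ln\frac1{\varepsilon(t)}+\max_l\int_0^t\frac{w_l}{\varepsilon}\Big). \tag{16}$$

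Moreover, consecutive broadcasts $t'<t''$ of any agent satisfy $\theta(t'')-\theta(t')\ge c$.

*Proof:* Theorem 1 applies, and we work on its final regular interval.

*Step 1: an equivalent measure of error.* Condition (PL) gives $\varphi\le C\|G\|^2$. It also gives $d\le C\sqrt\varphi$, by the following standard argument [18].

Freeze $t$ and follow $dz/d\tau=-\nabla\Delta(z,t)$ from $\bar x$. By Assumption 3, this curve stays in a ball independent of $t$, on which $\|\nabla\Delta\|^2\ge c\Delta$. So $\Delta$ decays exponentially along it, and $\|dz/d\tau\|\le-C\,d\sqrt\Delta/d\tau$ while $\Delta>0$. The curve has length at most $C\sqrt\varphi$ and its limit lies in $\mathcal X(t)$.

Put $V=\sqrt{E+\varepsilon^2}$. The two bounds above, (9), and $H\le\|G\|+\varepsilon+CZ$ yield

$$cV\le S\le CV,\qquad d+Z\le CV. \tag{17}$$

*Step 2: the counters $m_i$ follow $\Omega$.* A counter value reaches every agent within $N-1$ ticks. By (3), each $\Omega_j$ grows by at most $K$ between ticks. Hence

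$$\Omega-KN-1\le m_i\le\Omega. \tag{18}$$

*Step 3: the level is bounded.* Suppose $\ell\to\infty$. We show that (6) then holds for all large $t$.

Since $\dot\varepsilon\le0$, (11) and (17) eventually give $\dot V\le-c\kappa\gamma J+Cw$. Thus $q=V/\varepsilon$ satisfies

$$\dot q\le-c\frac{\kappa\gamma J}{\varepsilon}+C\frac w\varepsilon+q\frac{|\dot\varepsilon|}{\varepsilon}. \tag{19}$$

By (9) and (17), $J/\varepsilon\ge cq-1$. Using (8) and $\gamma\to0$, we obtain $\dot q\le\kappa\gamma(C-cq)$ on some interval $[t_1,\infty)$. So $q$ is bounded there and $S\le C\varepsilon$. It follows that $\|\tilde y_i\|\le H+\varepsilon\le C\varepsilon$, and that $\|\tilde x_i-\tilde x_j\|\le U+4\delta\le C\varepsilon$ on edges. As $\ell\to\infty$, the first inequality in (6) eventually holds.

Integrating (19) with $q$ bounded gives

$$\int_{t_1}^t\frac{\kappa\gamma J+w}{\varepsilon}\le C\,\Gamma(t). \tag{20}$$

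Consider consecutive broadcasts $t'<t''$ of agent $i$ in $[t_1,t]$. At most $\ell(t)$ such pairs end with a change of level. At most $\log_2(1/\varepsilon(t))$ pairs have $\varepsilon(t'')<\varepsilon(t')/2$. For every other pair, (5) and (10) give

$$\frac{\varepsilon(t'')}{\ell(t'')}\le C\int_{t'}^{t''}(\kappa J+w),\qquad\text{hence}\qquad 1\le C\ell(t)^2\int_{t'}^{t''}\frac{\kappa\gamma J+w}{\varepsilon}.$$

Summing, and using (20), Lemma 2, and (18),

$$B_i(t)\le C\ell(t)^2\,\Gamma(t)\le C\ell(t)^2\Big(1+m_i(t)+\ln\frac1{\varepsilon(t)}\Big).$$

The second inequality in (6) allows the factor $\ell^3$, so it too eventually holds. The $b_i$ then stop growing. Since the $r_i$ are bounded, this contradicts $\ell\to\infty$.

*Step 4: conclusions.* The level is now eventually constant, so (6) and (14) hold for all large $t$. Estimates (14) and (17) give (15). The test (6) and (18) give $B_i\le C\Gamma$. Each announcement increases $r_i+b_i+m_i$, so there are at most $C+\Omega(t)$ of them by time $t$. This proves (16). By Lemma 2, enlarging $C$ covers the initial bounded interval.

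For large $t$, (3), (9), (10), and (14) give $\|\dot x\|+\|\dot y\|\le C\dot\theta\varepsilon$. For late consecutive broadcasts put $\sigma=\theta(t'')-\theta(t')$. Then $\varepsilon(t'')\le C\sigma\varepsilon(t')$ by (5), while $\varepsilon(t')\le e^{K\sigma}\varepsilon(t'')$ by (3). Thus $\sigma e^{K\sigma}\ge1/C$, which bounds $\sigma$ below. Only finitely many earlier broadcasts remain. ∎

Specializing to time-invariant costs permits a direct comparison with [3].

**Corollary 1:** Let Assumption 2 hold, and let the costs be time-invariant with locally Lipschitz gradients and a coercive sum $f$. Take $w_i=0$.

i) With $\varepsilon=\lambda=1/(1+t)$, the gains $\kappa_i$ are bounded, there is no Zeno behavior, $x_i-x_j\to0$, and $\nabla f(x_i)\to0$. If $f$ is strictly convex with minimizer $x^*$, then $x_i\to x^*$ and $v_i\to-\nabla f_i(x^*)$.

ii) Suppose (PL) holds, and take $\varepsilon=e^{-\nu t}$ and $\lambda=1$ for any $\nu>0$. Then the gains are eventually constant and $\operatorname{dist}(x_i,\mathcal X)\le Ce^{-\nu t}$. The distinct transmission times of each agent are separated by a positive constant.

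*Proof:* Both choices satisfy (3). In i), $\theta\le2t$, so (7) bounds $\ell_i^2\lambda$. The rest follows from Lemma 2 and Theorem 1. In ii), Theorem 2 applies with $\theta=2t$. There are finitely many announcements because $m_i=0$. ∎

**Remark 1:** Part i) contains the conclusions asserted in Theorems 1 and 2 of [3], under the hypotheses made there and the existence of a minimizer. Part ii) obtains any prescribed exponential rate and a uniform inter-event time, without global smoothness or knowledge of $N$, $L_\rho$, $\mu_\rho$, or the graph spectrum. Relative to [3], the price is a second vector in each broadcast, three counters, a common clock, and finitely many restarts.

**Remark 2:** The pace $\lambda$ affects (16) only through the constant. A conservative pace therefore does not change the order of the message count. With $\lambda=1/\varepsilon$ the gains are unbounded, but under (PL) the velocities remain bounded, by Step 4 above.

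It remains to see whether fewer messages could suffice. Consider any deterministic algorithm that is *causal* in the following sense. Its states and transmissions on $[0,t]$ depend only on the costs on $[0,t]$. Moreover, the cost of agent $i$ affects the other agents on $[0,t]$ only through the times and contents of its transmissions in $[0,t]$. Messages may have unlimited size, and the graph, $\varepsilon$, and $w$ may be known in advance.

Fix an agent $i$, a unit vector $e$, and a locally integrable $w\ge0$. For a locally absolutely continuous $\xi:[0,\infty)\to[-1,1]$ with $|\dot\xi|\le w$, set

$$f_i(s,t)=\tfrac12\|s\|^2-N\xi(t)e^Ts,\qquad f_l(s,t)=\tfrac12\|s\|^2\quad(l\ne i). \tag{21}$$

These costs satisfy Assumptions 1 and 3 and (PL), with $w_i=w$ and $w_l=0$. The minimizer is $\xi(t)e$.

**Theorem 3:** Suppose $\Omega(t)=\int_0^tw/\varepsilon\to\infty$. For every deterministic causal algorithm and every $j\ne i$, there is an instance (21) on which

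$$\limsup_{t\to\infty}\frac{\|x_j(t)-\xi(t)e\|}{\varepsilon(t)}=\infty\qquad\text{or}\qquad\liminf_{t\to\infty}\frac{M_i(t)}{\Omega(t)}>0,$$

where $M_i(t)$ counts the transmissions of agent $i$ in $[0,t]$.

*Proof:* Starting from $\xi(0)=0$, we construct $\xi$ in stages $k=1,2,\dots$. At the start of stage $k$, hold $\xi$ constant for at least one time unit and until $2k\varepsilon\le1$. Then use consecutive blocks $(t',t'']$ with $\Omega(t'')-\Omega(t')=2k$. On a block, $h=\int_{t'}^{t''}w$ satisfies

$$2k\varepsilon(t'')\le h\le2k\varepsilon(t')\le1 .$$

Consider two continuations. In the first, $\xi$ stays constant. In the second, it moves at speed $w$, downward if $\xi(t')\ge0$ and upward otherwise. Both stay in $[-1,1]$, and their endpoints differ by $h$.

If agent $i$ transmits during the block under either continuation, choose such a continuation and pass to the next block. Otherwise, causality makes $x_j(t'')$ the same under both. One of them then has error at least $h/2\ge k\varepsilon(t'')$. Choose it and end the stage.

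If every stage ends, the first alternative holds. If stage $k$ never ends, each of its blocks contains a transmission, and $\liminf M_i/\Omega\ge1/(2k)$. ∎

**Remark 3:** Theorems 2 and 3 both allow instance-dependent constants. Whenever $\ln(1/\varepsilon)=O(\Omega)$, they identify $\Theta(\Omega(t))$ as the worst-case order of messages that the busiest agent needs for error $O(\varepsilon(t))$. We do not claim that the logarithmic term is necessary, or that the constants depend optimally on the graph or the conditioning. For $w=1$ we have $\Omega(t)/t\to\infty$. A uniform inter-event time, as in Corollary 1, therefore cannot be guaranteed together with error $O(\varepsilon)$ under persistent drift.

## IV. ILLUSTRATIVE EXAMPLES

Both examples are analytical and use two agents, $n=1$, and $a_{12}=1$.

**Example 1:** Let $f_1(s)=s^2/2-s^5/5$ and $f_2(s)=s^2/2+s^5/5$. The sum is $s^2$, so the hypotheses of [3] hold. Run the algorithm of [3] with adaptation rate $k_{12}=1$, zero initial gain and integrators, and $x_1(0)=-x_2(0)=3$. By symmetry, $x_2=-x_1$ and the agents trigger together. With $x=x_1$, $v=v_1$, and edge gain $g$, that algorithm reads

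$$\dot x=x^4-x-2g\tilde x-v,\qquad \dot v=2g\tilde x,\qquad \dot g=4\tilde x^2 .$$

Initially $\dot x>x^4/2$. As long as $\dot x\ge x^4/2$, we have $3\le\tilde x\le x$ and

$$g\le\int_3^\infty\frac{8\,dx}{x^2}=\frac83,\qquad v\le\frac{16}3\int_3^\infty\frac{2\,dx}{x^3}<1 .$$

Hence $\dot x\ge x^4-19x/3-1\ge3x^4/4$, so the inequality persists. The solution cannot be continued to $t=2/81$. Theorem 1 of [3] thus needs either an extra hypothesis or a different algorithm. Both parts of Corollary 1 apply to these costs.

**Example 2:** Add $-2\xi(t)s$ to $f_1$, where $\xi$ is bounded and $w_1=|\dot\xi|\le(1+t)^{-a}$ for some $a\ge0$. The minimizer is $\xi(t)$. Choose $\varepsilon=1/(1+t)$ and $\lambda=1+t$, without knowledge of $a$. Theorem 2 gives error $O(1/t)$ with the following counts.

| Drift exponent | Messages per agent (Theorem 2) | Worst-case lower bound for this drift bound (Theorem 3) |
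|---|---|---|
| $0\le a<2$ | $O(t^{2-a})$ | order $t^{2-a}$ |
| $a=2$ | $O(\ln t)$ | order $\ln t$ |
| $a>2$ | $O(\ln t)$ | none claimed |

Transmitting at every tick would take about $t^2/2$ messages in all three cases.

## V. CONCLUSIONS

We have given a fully distributed event-triggered algorithm for drifting nonconvex local costs with locally Lipschitz gradients, on connected undirected graphs with a common clock. Under uniform coercivity and the pace condition (3), it attains the convergence sought in [3] and extends it to time-varying convex sums. Under a PL condition it achieves a prescribed accuracy with a number of messages that no deterministic causal algorithm can improve in worst-case order, apart from an additive logarithm. Directed graphs, transmission delays, and the best dependence on the network size are not settled here.
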